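\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Non-monotone Submodular Maximization with a Matroid Constraint:\\ The Optimal Ratio in Logarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many adaptive rounds of queries are needed to maximize a non-negative, non-monotone submodular function subject to a matroid constraint. Ene, Nguyen and Vladu obtained a $1/e-\eps$ approximation in $O(\log^2 n/\eps^3)$ rounds.

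Let $\alpha^*$ be the best ratio attainable with polynomially many value queries and unlimited adaptivity; it is known that $0.4641<\alpha^*<0.4705$. For every fixed $\eps>0$, we obtain an $\alpha^*-\eps$ approximation in $O(\log n)$ rounds. We also obtain a $4/9-\eps$ approximation in $O(\log n/\log\log n)$ rounds, which matches the lower bound on rounds for any constant ratio.

Both results hold for DR-submodular functions over arbitrary down-closed convex sets. In that setting the algorithms are deterministic and need no bound on the gradient.
\end{abstract}

\section{Introduction}

A set function $F$ is submodular if the gain $F(S\cup\{i\})-F(S)$ from a new element $i$ can only go down as $S$ grows. Cuts, coverage and many measures of diversity are submodular, and maximizing such a function over the independent sets of a matroid is a basic problem of combinatorial optimization. The strongest algorithms maximize the multilinear extension of $F$ over the matroid polytope and then round~\cite{CCPV11}. The gradient of this extension is non-increasing. Functions with that property are called \emph{DR-submodular}, and the algorithms usually apply to all of them.

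For monotone functions the best possible ratio is $1-1/e$. For non-monotone functions, the ratio $1/e$ of~\cite{FNS11} was raised in several steps to $0.401$~\cite{BF24}, then to $4/9$ by Aggarwal and Lu~\cite{AL26}, and to $2\sqrt3-3$ by Aggarwal and Du~\cite{AD26}. The upper bound $0.478$ of~\cite{OV11} has also been lowered~\cite{AL26,FK26}. A very recent preprint~\cite{Thr} characterizes the optimal ratio for DR-submodular functions over down-closed convex sets.

These works do not aim at parallelism. The \emph{adaptivity} of an algorithm, introduced by Balkanski and Singer~\cite{BS18}, is the number of rounds in which it queries the objective, when a round may contain polynomially many queries. They showed that a constant ratio requires $\Omega(\log n/\log\log n)$ rounds of value queries, even for a monotone function and a cardinality constraint. For a matroid constraint, Ene, Nguyen and Vladu~\cite{ENV19} obtained $1-1/e-\eps$ for monotone functions and $1/e-\eps$ for non-monotone functions in $O(\log^2n/\eps^3)$ rounds. Closely related results appear in~\cite{BRS19,CQ19}. For a cardinality constraint, the ratio $1/e-\eps$ is attainable in $O_\eps(\log n)$ rounds~\cite{EN20}.

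In the monotone case, then, few rounds already give the optimal ratio. In the non-monotone case we know of no published algorithm for matroids that exceeds $1/e$ in polylogarithmically many rounds. This paper closes the gap between the parallel and sequential ratios, and it does so with fewer rounds than~\cite{ENV19}.

\subsection{Our techniques and contributions}

The recent sequential algorithms run an online learner on vectors built from gradients. An entropic learner converges in $O(\log n)$ steps if it knows the scale of each coordinate. In a matroid these scales are unknown and can differ widely between parts of the ground set. We find them by repeatedly reweighting a probe point, with an update modeled on proportional response in markets~\cite{BDX11}. A coordinate whose gradient is too large has its weight multiplied by a large factor, so this cannot happen often. The outcome is a fixed vector $w$ that dominates all later gradients and has inner product $O_\eps(\OPT)$ with every feasible point. As in~\cite{ENV19}, gradients are taken at an upper bound on the next iterate.

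We then define a constant number of linear tests, each bounded by a multiple of $w$. In $O(\log n)$ rounds we find feasible points such that no test separates a suitable mixture of them from the optimum. This use of the minimax theorem is in the spirit of~\cite{TTV09}, and the learner uses the weighted entropy of~\cite{BDHN17}. One test is a vector of marginal values along a chain. Such vectors appear in~\cite{AD26}, and they are truncated for use in mirror descent in~\cite{GJS23}.

Finally, we show that if no solution derived from these points were good, then the mixture could be turned into an instance over a partition matroid that is hard for \emph{every} algorithm. This step builds on the symmetry gap method of Vondr\'ak~\cite{Von13}. First-order balance as the source of hardness, its duality with linear comparisons, and averaging over disjoint ranges are used in the sequential setting in~\cite{Thr}. We need a version whose hypotheses can be enforced by bounded tests, even though most coordinates may be polynomially small. We prove that version from scratch.

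\subsection{Our results}

Let $\alpha^*$ be the supremum of all $\alpha$ with the following property: some randomized algorithm, given a partition matroid and a non-negative submodular set function, makes polynomially many value queries and returns an independent set whose expected value is at least $\alpha$ times the optimum. Adaptivity and running time are unrestricted. By~\cite{AD26} and~\cite{AL26},
\[ 0.4641<2\sqrt3-3\le\alpha^*<0.4705. \]
Our proofs do not use these numerical bounds, and our algorithms do not need to know $\alpha^*$.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. A DR-submodular function $f:[0,1]^n\to\R_+$ can be maximized over a matroid polytope, or over any down-closed compact convex set $\mP\subseteq[0,1]^n$, by an algorithm that
\begin{itemize}
\item is deterministic, given oracles for $f$ and $\nabla f$;
\item has approximation ratio $\alpha^*-\eps$;
\item uses $O_\eps(\log n)$ adaptive rounds, with $O_\eps(\log^3n)$ evaluations of $\nabla f$ and $O_\eps(n\log^3n)$ evaluations of $f$ in total.
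\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:fast}
In the same setting, there is a deterministic algorithm with ratio $4/9-\eps$ that uses $O_\eps(\log n/\log\log n)$ adaptive rounds and $n\log^{O_\eps(1)}n$ evaluations.
\end{theorem}

\begin{corollary}\label{cor:set}
Fix $\eps>0$. For a non-negative submodular set function and any matroid, polynomially many value queries suffice to find an independent set with expected ratio $\alpha^*-\eps$ in $O_\eps(\log n)$ rounds, or with expected ratio $4/9-\eps$ in $O_\eps(\log n/\log\log n)$ rounds.
\end{corollary}

The first ratio in Corollary~\ref{cor:set} cannot be improved with any number of rounds. In particular, $\alpha^*$ is also the optimal ratio for general matroids. The second round bound is optimal by~\cite{BS18}. We leave open whether the two optima can be reached together.

The theorems also cover packing constraints, and they drop the assumption of~\cite{ENV19} that the gradient is polynomially bounded. The hidden constants are far larger than polynomial in $1/\eps$, but a single fixed $\eps$ already gives ratio $0.464$ in $O(\log n)$ rounds. As in the matroid theorem of~\cite{ENV19}, only queries to the objective count toward adaptivity; we do not claim $\mathbf{NC}$ algorithms.

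\section{Preliminaries}

{\bf Basic notation.} Inequalities between vectors, the product $\circ$, the minimum $\wedge$, quotients and logarithms are taken coordinatewise. We write $x^+$ and $x^-=(-x)^+$ for the positive and negative parts of $x$. For $A\subseteq[n]$, let $\bar A$ be its complement, $\one_A$ its indicator vector, and $x_A=x\circ\one_A$. For $w\ge0$, let $w(A)=\sum_{i\in A}w_i$ and $\|w\|_\mP=\max_{y\in\mP}\ip wy$. The symbol $\log$ denotes the binary logarithm. We assume that $1/\eps\ge10$ is an integer, and we prove the theorems with $O(\eps)$ in place of $\eps$.

\medskip
{\bf DR-submodular functions.} A function on a box is DR-submodular if $f(x+d)-f(x)\ge f(y+d)-f(y)$ whenever $x\le y$ and $d\ge0$. We assume that the objective is continuously differentiable. The condition then says that $\nabla f$ is non-increasing. It implies that $f$ is concave along non-negative directions, and that
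\[ \ip{\nabla f(y)}{y-x}\le f(y)-f(x)\le\ip{\nabla f(x)}{y-x}\qquad\text{for }x\le y. \]

\begin{lemma}\label{lem:basic}
Let $f:[0,1]^n\to\R_+$ be DR-submodular, $x,y\in[0,1]^n$ and $\delta\in[0,1]$.
\begin{itemize}
\item[(a)] $f((1-\delta)x+\delta y)\ge(1-2\delta)f(x)$.
\item[(b)] $\ip{x}{\nabla f(x)^+}\le f(x)$ and $\ip{\one-x}{\nabla f(x)^-}\le f(x)$.
\item[(c)] If a random set $A$ omits each coordinate with probability at most $\delta$, then $\E f(x_A)\ge(1-\delta)f(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $u=\delta(y-x)^+$ and $v=\delta(y-x)^-$. By concavity and non-negativity, $f(x+u)$ and $f(x-v)$ are both at least $(1-\delta)f(x)$. Moreover, $f(x-v+u)-f(x-v)\ge f(x+u)-f(x)$.

(b) Lowering to $0$ the coordinates with positive derivative decreases $f$ by at least $\ip x{\nabla f(x)^+}$. Raising to $1$ those with negative derivative decreases $f$ by at least $\ip{\one-x}{\nabla f(x)^-}$. Both resulting values are non-negative.

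(c) By~\cite[Lemma 2.2]{BFNS14}, a non-negative submodular $F$ satisfies $\E F(S)\ge(1-\delta)F(\emptyset)$ if each element lies in $S$ with probability at most $\delta$. Apply this to $F(S)=f(x_{\bar S})$.
\end{proof}

{\bf The feasible set.} Let $\rho_i=\max_{y\in\mP}y_i$, and delete the coordinates with $\rho_i=0$. Put
\[ x^0=\rho/n\in\mP,\qquad \mQ=(1-\eps)\mP+\eps x^0\subseteq\mP. \]
Then $x^0\in\mQ$, and every $y\in\mQ$ satisfies $\eps x^0\le y\le nx^0$.

Between rounds, our algorithms perform polynomially many operations on real numbers and solve linear programs over $\mP$. In two places they need a point $x\in\mQ$ with $\max_{y\in\mQ}\ip{\nabla\psi(x)}{y-x}\le\delta$, for an explicit separable concave function $\psi$. The Frank--Wolfe method finds one with $O(1+C_\psi/\delta)$ linear optimizations, where $C_\psi$ bounds the second derivative of $\psi$ along segments of $\mQ$~\cite{Jag13}. In both places the bounds $\eps x^0\le y\le nx^0$ give $C_\psi/\delta=O_\eps(n^2)$.

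\medskip
{\bf Normalization.} Let $\OPT=\max_\mP f$ and $M_0=\max_if(\rho_i\one_{\{i\}}/2)$. By concavity, $f(t\one_{\{i\}})\le2M_0$ for $0\le t\le\rho_i$, and so $M_0\le\OPT\le2nM_0$. If $M_0=0$ we return $0$. Otherwise we try $O(\log n)$ scalings of $f$ in parallel, and hence we may assume that
\[ 1/2\le\OPT\le1. \]
A branch that exceeds the resource bounds proved below is stopped. Every branch produces only feasible candidates, and we return the best candidate.

\section{Bounding the gradient}\label{sec:probe}

In this section we reduce the problem to objectives whose gradients are dominated by a fixed vector. Let $W=8/\eps^2$. We call $(g,w)$ a \emph{regular pair} if
\begin{itemize}
\item[$(R_1)$] $g:[0,1]^n\to\R_+$ is DR-submodular and $g\le1$ on $\mP$;
\item[$(R_2)$] $w>0$, $\|w\|_\mP\le W$, and $\nabla g(y)\le w$ for all $y\in[0,1]^n$;
\item[$(R_3)$] $\|\nabla g(y)^-\|_1\le g(y)/\eps$ for all $y\in[0,1]^n$.
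\end{itemize}

The reduction uses Algorithm~\ref{alg:probe}. Its input is a function $g$ satisfying $(R_1)$ and an explicit function $\phi$, which is zero until Section~\ref{sec:fast}. We require a constant $C=O_\eps(1)$ such that, for $x,y\in\mP$ and $\kappa\in[0,1]$,
\begin{equation}\label{eq:phi}
|\phi(x)|\le C,\qquad \phi(x+\kappa(y-x))\ge\phi(x)+\kappa\ip{\nabla\phi(x)}{y-x}-C\kappa^2.
\end{equation}

{\bf High level overview of the approach.} The algorithm tries to increase $g(s)+\phi(x)$, using directions for $s$ that are capped by a large multiple of a probe point $q$. If it fails, duality splits the gradient into a part that is well behaved on all of $\mP$ and an excess $e$ that is tiny when measured by $q$. We can therefore afford to multiply $q_i$ by about $\sqrt{\log n}$ wherever the excess matters. A coordinate can absorb only $O(\log n/\log\log n)$ such increases.

\begin{algorithm}[t]
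\caption{$\textsc{Probe}(g,\phi)$}\label{alg:probe}
\begin{algorithmic}[1]
\State $R\gets\max\{2^{2/\eps^4},C,\sqrt{\log n}\}$,\quad $\kappa\gets\eps^2/(16R)$,\quad $T\gets\lceil2\log n/(\eps^4\log R)\rceil$
\State $x\gets0$,\quad $s\gets0$,\quad $q\gets x^0$
\While{fewer than $T$ records have been made}
\State $\lambda\gets\nabla g(s+\eps q)^+$,\quad $I\gets\{i:s_i\ge\eps\}$,\quad $u\gets s_I+(\eps/\kappa)q_{\bar I}$
\State Let $y\in\mP$ maximize $\ip\lambda{y\wedge u}+\ip{\nabla\phi(x)}{y-x}$
\If{the maximum exceeds $g(s)+\eps$} \Comment{a move}
\State $d\gets(y\wedge u)_{\{i:\lambda_i>0\}}$,\quad $x\gets(1-\kappa)x+\kappa y$,\quad $s\gets(1-\kappa)s+\kappa d$
\Else
\State Find $0\le e\le\lambda$ satisfying (\ref{eq:dual}), and let $b\gets(q\circ e)_{\bar I}$
\State Find $\hat q\in\mQ$ with $\ip{b/\hat q}{y'}\le2\|b\|_1$ for all $y'\in\mQ$ \label{line:qhat}
\State $q'\gets(q+\hat q)/2$,\quad $A\gets\{i:q'_i\le Rq_i\}$,\quad $r\gets(\lambda-e)_I$
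\State Record $(x,s,q,\lambda,I,A,r)$, and set $q\gets q'$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:probe}
Algorithm~\ref{alg:probe} ends after $O_\eps(\log n/\log\log n)$ rounds. Each coordinate is missing from $A$ in at most $\eps^4T$ records. Every record satisfies $x,q\in\mP$, $0\le s\le x\wedge2\eps\one$, $0\le r\le\lambda_I$, and
\begin{equation}\label{eq:record}
\ip\lambda{y_{A\setminus I}+s_I}+\ip{r+\nabla\phi(x)}{y-x}\le g(s)+2\eps\qquad\text{for all }y\in\mP.
\end{equation}
\end{lemma}
\begin{proof}
Consider a move, and let $s'$ be the new value of $s$. The move does not increase $s_i$ for $i\in I$, and it increases any other $s_i$ by at most $\eps q_i$. Since $d\le y$, it preserves $s\le x\wedge2\eps\one$. Since $s'\le s+\eps q$,
\[ g(s')\ge g((1-\kappa)s)+\kappa\ip{\nabla g(s+\eps q)}d\ge(1-\kappa)g(s)+\kappa\ip\lambda{y\wedge u}. \]
Together with (\ref{eq:phi}), this shows that $g(s)+\phi(x)$ grows by at least $\kappa\eps-C\kappa^2\ge\kappa\eps/2$. This quantity stays in $[-C,1+C]$, so there are $O_\eps(\sqrt{\log n})$ moves. Each iteration takes one round, and $T=O_\eps(\log n/\log\log n)$.

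Now consider an iteration that makes a record. We have $\ip\lambda{y\wedge u}=\min_{0\le e\le\lambda}(\ip{\lambda-e}y+\ip eu)$. By the minimax theorem, some $0\le e\le\lambda$ satisfies
\begin{equation}\label{eq:dual}
\ip{\lambda-e}y+\ip eu+\ip{\nabla\phi(x)}{y-x}\le g(s)+\eps\qquad\text{for all }y\in\mP.
\end{equation}
Taking $y=x$ gives $\ip eu\le2$, and hence $\|b\|_1\le2\kappa/\eps=\eps/(8R)$.

The point $\hat q$ of line~\ref{line:qhat} is obtained from $\psi(y)=\sum_ib_i\ln y_i$ with tolerance $\delta=\|b\|_1$. Since $(1-\eps)y$ lies below a point of $\mQ$ for each $y\in\mP$, we have $\|b/\hat q\|_\mP\le4\|b\|_1$. On $A\setminus I$ we have $e=b/q\le Rb/q'\le2Rb/\hat q$. Thus $\|e_{A\setminus I}\|_\mP\le8R\|b\|_1\le\eps$.

It follows that the coordinates outside $I$ contribute at least $\ip\lambda{y_{A\setminus I}}-\eps$ to the first two terms of (\ref{eq:dual}). Because $x\ge s$, the coordinates in $I$ contribute
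\[ \ip ry+\ip e{s_I}\ge\ip r{y-x}+\ip\lambda{s_I}. \]
This proves (\ref{eq:record}).

Finally, every update multiplies $q_i$ by at least $1/2$, and $q_i$ never exceeds $n$ times its initial value. If $i$ is missing from $k$ of the sets $A$, then $R^k2^{-T}\le n$. So $k\le(T+\log n)/\log R\le\eps^4T$.
\end{proof}

\begin{lemma}\label{lem:regular}
In $O_\eps(\log n/\log\log n)$ rounds we can construct $O_\eps(\log n)$ regular pairs $(g,w)$, one of which has $\max_\mP g\ge(1-5\eps)\OPT$. In each pair, $g$ is the composition of $f$ with an explicit affine map that sends $\mP$ into $\mP$.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:probe} on $y\mapsto f(\eps y/2)$ with $\phi=0$. For each record, put
\[ z=\tfrac\eps2(s+\eps q)\in\eps\mP,\qquad g(y)=f(z+(1-2\eps)y_A),\qquad w=(\nabla f(z)^+)_A+\tfrac1n\one. \]
The affine map sends $\mP$ into $\mP$, which gives $(R_1)$. It sends the cube into $[0,1-\eps]^n$, so Lemma~\ref{lem:basic}(b) gives $(R_3)$. Since its values are at least $z$, we have $\nabla g\le w$.

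In this run $\lambda=\frac\eps2\nabla f(z)^+$. By Lemma~\ref{lem:basic}(b), $\eps\|\lambda_I\|_1\le\ip\lambda{s+\eps q}\le f(z)\le1$. For $y\in\mP$, inequality (\ref{eq:record}) now gives
\[ \ip\lambda{y_A}\le1+2\eps+\ip rx+\|\lambda_I\|_1\le1+2\eps+2/\eps\le3/\eps. \]
Hence $\|w\|_\mP\le6/\eps^2+1\le W$, which completes $(R_2)$.

Let $x^*$ be optimal for $f$. Lemma~\ref{lem:basic}(a) gives $g(x^*)\ge(1-4\eps)f(x^*_A)$. By Lemma~\ref{lem:basic}(c), the average of $f(x^*_A)$ over the records is at least $(1-\eps)\OPT$.
\end{proof}

We process all these pairs in parallel. From now on we fix a regular pair $(g,w)$ and maximize $g$ over $\mP$. Since $\OPT\ge1/2$, an additive loss of $O(\eps)$ is acceptable.

\section{Non-monotone maximization with the optimal ratio}\label{sec:main}

{\bf High level overview of the approach.} We treat a point $x\in\mQ$ as a guess for a near-optimal point $o$, and we group its coordinates by magnitude. The tests ask whether, within a group, a gradient has the same inner product with $o$ as with $x$. If all tests pass, the optimal coordinates look like the others to first order. We summarize this situation by a low-dimensional object called a profile, and Lemma~\ref{lem:profile} shows that a good feasible solution can then be formed from the groups alone.

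\medskip
{\bf Profiles.} Fix a rational vector $p\in(0,1)^m$. A \emph{profile of length $K$} is a pair $U,V$ of non-negative, continuously differentiable, DR-submodular functions of $(a,b,\sigma)\in[0,1]^m\times[0,1]^m\times[0,K]$ such that
\begin{itemize}
\item $U$ and $V$ are non-decreasing in $\sigma$;
\item $D=V-U$ is non-negative, and non-increasing in every variable.
\end{itemize}
Informally, a $p_j$ fraction of group $j$ is optimal, and $a_j$ and $b_j$ are the selected fractions of its optimal and non-optimal elements. In one further group the optimal elements are very rare. There $\sigma$ is the selected amount of non-optimal elements, and $U$ and $V$ are the values without and with the optimal ones. Define
\[ \opt=V(\one,0,0),\qquad \sym=\max\{U(c,c,\sigma):0\le c\le p,\ 0\le\sigma\le1\}. \]
Let $\Delta_j=(1-p_j)\partial_{a_j}-p_j\partial_{b_j}$. The \emph{imbalance} of the profile is the mean, over $(c,\sigma)\in[0,1]^m\times[0,K]$, of
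\[ \Big(\sum_{j=1}^m|\Delta_jU|+(D-\partial_\sigma U)^+\Big)(c,c,\sigma). \]
The next lemma is the only place where $\alpha^*$ enters. It is proved in Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
For all $p$, $\eps$ and $W'\ge1$, there are an integer $K\ge1$ and a number $\zeta\in(0,\eps]$ such that every profile of length $K$ with $D\le W'$ and imbalance at most $\zeta$ satisfies $\sym\ge(\alpha^*-2\eps)\opt-\eps$.
\end{lemma}

{\bf Parameters.} Let $p_j=(1-\eps)^j$ for $j\ge0$. We use $W/\eps$ \emph{levels}, each with two integers $m<m'$. The first level has $m=1$, and the value $m'$ of one level is the value $m$ of the next. Given $m$, take $K$ and $\zeta$ from Lemma~\ref{lem:profile} for $p=(p_1,\dots,p_m)$ and $W'=W+1$. Put
\[ B=2+W(1/p_m+K+1),\qquad L=B/\eps^2,\qquad N=\lceil8(m+1)^2LW/\zeta\rceil, \]
and choose $m'>m$ with $p_{m'}B\le\eps^2$. The \emph{grid} of the level is the set of points of $[0,1]^m\times[0,K]$ whose coordinates are multiples of $1/N$. Let $L_0$ be the largest $L$, and $\zeta_0$ the smallest $\zeta/(4(m+1))$, over all levels. All these parameters depend only on $\eps$.

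\medskip
{\bf Tests and candidates.} Fix a level and a point $x\in\mQ$. The \emph{large} and \emph{small} coordinates are
\[ \mathcal L=\{i:x_i>p_m\},\qquad \mathcal S=\{i:x_i\le p_{m'}\}, \]
and the others are \emph{intermediate}. Let $Y=\one_{\mathcal L}+Kx_{\mathcal S}$, and note that $Y_i\le\eps$ on $\mathcal S$. By $(R_1)$ and $(R_2)$, for every $o\in\mP$,
\begin{equation}\label{eq:B}
g(y)\le g(0)+\ip wy\le B-1\qquad\text{for all }y\in[0,1]^n\text{ with }y\le Y+o.
\end{equation}
List $\mathcal S$ as $i_1,i_2,\dots$ in non-increasing order of $x_i$, and let $Y^k=Y+(1-\eps)\one_{\{i_1,\dots,i_k\}}$. Define
\[ v_i=\nabla_ig(Y)\quad(i\in\mathcal L),\qquad v_{i_k}=\frac{g(Y^k)-g(Y^{k-1})}{1-\eps}, \]
and let $v_i=0$ for intermediate $i$.

\begin{lemma}\label{lem:v}
The vector $v$ has the following properties.
\begin{itemize}
\item[(a)] $v_i\le\nabla_ig(y)\le w_i$ for $i\in\mathcal L\cup\mathcal S$ and $0\le y\le Y$.
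\item[(b)] $\sum_{i\in\mathcal L}v_i^-\le B/\eps$ and $\ip v{x_{\mathcal S}}\ge-\eps$.
\item[(c)] $g(y+(1-\eps)d)-g(y)\ge(1-\eps)\ip vd$ for $0\le y\le Y$ and $0\le d\le\one_{\mathcal S}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because the gradient is non-increasing. The first bound in (b) follows from $(R_3)$ and (\ref{eq:B}). For the second, sum by parts, with $x_{i_{|\mathcal S|+1}}=0$:
\[ (1-\eps)\ip v{x_{\mathcal S}}=\sum_k(x_{i_k}-x_{i_{k+1}})(g(Y^k)-g(Y))\ge-p_{m'}g(Y)\ge-\eps^2. \]
For (c), add the coordinates of $(1-\eps)d$ in the order $i_1,i_2,\dots$. The $k$-th addition starts from a point below $Y^{k-1}$, so it gains at least as much as it would at $Y^{k-1}$. By concavity, that gain is at least $d_{i_k}(g(Y^k)-g(Y^{k-1}))$.
\end{proof}

We discard the coordinates whose derivative can be very negative, and we group the rest:
\[ S_0=\{i\in\mathcal S:v_i\ge-Lw_i\},\qquad S_j=\{i:p_j<x_i\le p_{j-1},\ v_i\ge-Lw_i\}\quad(1\le j\le m). \]
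For $(c,\sigma)\in[0,1]^m\times[0,K]$, let
\[ y_x(c,\sigma)=\sum_{j=1}^mc_j\one_{S_j}+(1-\eps)\sigma x_{S_0}\le Y. \]
The \emph{tests} of this level at $x$ are the vectors
\begin{equation}\label{eq:tests}
\pm\nabla g(y_x(c,\sigma))_{S_j}\quad\text{for $0\le j\le m$ and $(c,\sigma)$ in the grid},\qquad\text{and}\qquad((-v)\wedge Lw)_{\mathcal S}.
\end{equation}
The \emph{candidates} are the points $y_x(c,\sigma)$ with $(c,\sigma)$ in the grid, $c\le p$ and $\sigma\le1$. They lie below $x$, so they are feasible.

Number the tests of all levels as $G_1(x),\dots,G_{k_0}(x)$, where $k_0=O_\eps(1)$. By Lemma~\ref{lem:v}(a), $|G_k(x)|\le L_0w$ coordinatewise. Algorithm~\ref{alg:main} runs mirror descent on a fixed set of mixtures of the tests, with the divergence
\[ \KL(y,x)=\sum_iw_i\big(y_i\ln(y_i/x_i)-y_i+x_i\big). \]
Line~\ref{line:md} is an approximate maximization of $\psi(y)=\eta\ip Gy-\KL(y,x)$ over $\mQ$.

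\begin{algorithm}[t]
\caption{Algorithm with ratio $\alpha^*-O(\eps)$ for a regular pair $(g,w)$.}\label{alg:main}
\begin{algorithmic}[1]
\State $\eta\gets\zeta_0/(8L_0^2W)$,\quad $T\gets\lceil4W(1+\ln n)/(\eta\zeta_0)\rceil$
\State Let $\mathcal N$ be a finite $\zeta_0/(4L_0W)$-net, in the $\ell_1$ norm, of the distributions on $[k_0]$
\For{each $\nu\in\mathcal N$ in parallel}
\State $x\gets x^0$
\For{$t\gets1$ to $T$}
\State Visit $x$: compute its tests and evaluate its candidates, for all levels
\State $G\gets\sum_k\nu_kG_k(x)$
\State Find $x'\in\mQ$ with $\ip{\eta G-w\circ\ln(x'/x)}{y-x'}\le\eta^2$ for all $y\in\mQ$ \label{line:md}
\State $x\gets x'$
\EndFor
\EndFor
\State \Return the best candidate
\end{algorithmic}
\end{algorithm}

\medskip
{\bf Analysis of the approximation guarantee.} Let $o$ maximize $g$ over $\mQ$. By Lemma~\ref{lem:basic}(a), $g(o)\ge(1-2\eps)\max_\mP g$. We first show that some mixture of the visited points passes all the tests. This mixture is used only in the analysis.

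\begin{lemma}\label{lem:mix}
There is a distribution over the visited points $x$ such that $\E\ip{G_k(x)}{o-x}\le\zeta_0$ for every $k$.
\end{lemma}
\begin{proof}
Consider one step, and let $\gamma=\eta G/w$, so that $|\gamma_i|\le\eta L_0\le1$. Line~\ref{line:md} gives
\[ \eta\ip G{o-x'}\le\eta^2+\ip{w\circ\ln(x'/x)}{o-x'}=\eta^2+\KL(o,x)-\KL(o,x')-\KL(x',x). \]
Maximizing separately over each $x'_i>0$ gives
\[ \eta\ip G{x'-x}-\KL(x',x)\le\sum_iw_ix_i(\exp(\gamma_i)-1-\gamma_i)\le\eta^2L_0^2W. \]
We add these inequalities and sum over the steps. Since $o\le nx^0$, we have $\KL(o,x^0)\le W(1+\ln n)$. So the average of $\ip G{o-x}$ over the run is at most
\[ \frac{W(1+\ln n)}{\eta T}+\eta(L_0^2W+1)\le\frac{\zeta_0}2. \]

Let $M_{k\nu}$ be the average of $\ip{G_k(x)}{o-x}$ over the run for $\nu$. We have shown that $\sum_k\nu_kM_{k\nu}\le\zeta_0/2$, and clearly $|M_{k\nu}|\le2L_0W$. Hence, for every distribution $\nu'$ on $[k_0]$, the nearest $\nu\in\mathcal N$ satisfies $\sum_k\nu'_kM_{k\nu}\le\zeta_0$. By the minimax theorem, some distribution over $\mathcal N$ has $\E_\nu M_{k\nu}\le\zeta_0$ for all $k$. Draw a run from it, and then draw a step uniformly.
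\end{proof}

All expectations in the rest of this section refer to this distribution. For each $x$, the sets of intermediate coordinates of different levels are disjoint. There are $W/\eps$ levels and $\ip wo\le W$. So we can fix a level at which the intermediate coordinates contribute at most $\eps$ to $\ip wo$ in expectation. Let $X=S_0\cup\dots\cup S_m$ at this level.

\begin{lemma}\label{lem:discard}
We have $\E\ip v{o_{S_0}}\ge-2\eps$ and $\E g(o_X)\ge g(o)-3\eps$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:v}(b), the inner product of the last test in (\ref{eq:tests}) with $x$ is at most $\eps$. So Lemma~\ref{lem:mix} gives
\[ \E\big[L\ip w{o_{\mathcal S\setminus S_0}}-\ip v{o_{S_0}}\big]\le2\eps. \]
This proves the first claim. Since $v\le w$, it also gives $\E\ip w{o_{\mathcal S\setminus S_0}}\le(W+2\eps)/L\le\eps$. Again by Lemma~\ref{lem:v}(b), $w(\mathcal L\setminus X)\le B/(\eps L)=\eps$. Adding the intermediate coordinates, we get $\E\ip w{o_{\bar X}}\le3\eps$. Finally, $g(o)-g(o_X)\le\ip w{o_{\bar X}}$ by $(R_2)$.
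\end{proof}

We now construct a profile. For $i\in S_j$ with $j\ge1$, let $\pi_i=p_j+(1-\eps)(o_i-x_i)$. Since $(1-\eps)x_i\le p_j<x_i$,
\begin{equation}\label{eq:pi}
(1-\eps)o_i\le\pi_i\le(1-\eps)o_i+\eps.
\end{equation}
For $h\in\{0,1\}$, define a point $Z^h(a,b,\sigma)$ by
\[ Z^h_i=\begin{cases}\pi_ia_j+(1-\pi_i)b_j&\text{if }i\in S_j,\ j\ge1,\\(1-\eps)(\sigma x_i+ho_i)&\text{if }i\in S_0,\\0&\text{if }i\notin X.\end{cases} \]
These points lie in the cube. They satisfy $Z^0\le Y$, $Z^1=Z^0+(1-\eps)o_{S_0}$, and $Z^0(c,c,\sigma)=y_x(c,\sigma)$. Let
\[ U=\E g(Z^0)+2\eps\sigma,\qquad V=\E g(Z^1)+2\eps(\sigma+1). \]

\begin{lemma}\label{lem:isprofile}
The pair $(U,V)$ is a profile of length $K$ with $D\le W+1$ and imbalance at most $3\zeta/4$.
\end{lemma}
\begin{proof}
Each $Z^h$ is affine with non-negative coefficients. Hence $U$ and $V$ are non-negative and DR-submodular, and $D$ is non-increasing. Lemmas~\ref{lem:v}(c) and~\ref{lem:discard} give $D\ge0$, and $(R_2)$ gives $D\le W+1$. By $(R_3)$ and (\ref{eq:B}),
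\[ \partial_\sigma\,g(Z^h)\ge-p_{m'}\|\nabla g(Z^h)^-\|_1\ge-p_{m'}B/\eps\ge-\eps, \]
so $U$ and $V$ are non-decreasing in $\sigma$.

For $0\le j\le m$, let $\beta_j(c,\sigma)=\E\ip{\nabla g(y_x(c,\sigma))_{S_j}}{o-x}$. Note that $(1-p_j)\pi_i-p_j(1-\pi_i)=(1-\eps)(o_i-x_i)$. Using this identity, and concavity in the direction $o_{S_0}$, we find that at $(c,c,\sigma)$
\[ \Delta_jU=(1-\eps)\beta_j\quad(j\ge1),\qquad D-\partial_\sigma U\le(1-\eps)\beta_0. \]
By Lemma~\ref{lem:mix}, $|\beta_j|\le\zeta_0$ on the grid.

To pass from the grid to the whole box, write $\beta_j$ as the term with $o$ minus the term with $x$. Each term is non-increasing in $(c,\sigma)$ and takes values in $[-LW,LW]$. Its oscillation on a grid cell is the difference between its values at the lowest and highest corners. These differences telescope along each chain of cells in the direction $(1,\dots,1)$. Every maximal chain starts at a cell touching one of the $m+1$ lower faces of the box, and such cells form at most an $(m+1)/N$ fraction of all cells. So each term has mean oscillation at most $2LW(m+1)/N$. The imbalance is therefore at most
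\[ (m+1)\big(\zeta_0+4LW(m+1)/N\big)\le\zeta/4+\zeta/2.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:ratio}
Algorithm~\ref{alg:main} returns a point of $\mP$ with value at least $\alpha^*\max_\mP g-O(\eps)$.
\end{lemma}
\begin{proof}
By (\ref{eq:pi}), $Z^1(\one,0,0)=(1-\eps)o_X+\eps u$ for some $u\in[0,1]^n$. Lemmas~\ref{lem:basic}(a) and~\ref{lem:discard} give $\opt\ge g(o)-5\eps$. By Lemmas~\ref{lem:profile} and~\ref{lem:isprofile}, $\sym\ge\alpha^*g(o)-8\eps$. So there are a visited point $x$, a vector $c\le p$ and a number $\sigma\le1$ with $g(y_x(c,\sigma))\ge\alpha^*g(o)-10\eps$. Rounding $(c,\sigma)$ down to the grid produces a candidate. By $(R_2)$, the rounding loses at most $(w(\mathcal L)+W)/N\le B/N\le\eps$.
\end{proof}

{\bf Analysis of the number of rounds.} A visit takes two rounds: one for the vectors $v$, and one for the remaining tests and the candidates. It uses $O_\eps(1)$ gradients and $O_\eps(n)$ function values. There are $O_\eps(1)$ parallel runs, each with $T=O_\eps(\log n)$ visits. Algorithm~\ref{alg:main} is executed in parallel for $O_\eps(\log^2n)$ choices of a scaling and a pair $(g,w)$. Together with Lemmas~\ref{lem:regular} and~\ref{lem:ratio}, this proves Theorem~\ref{thm:main}.

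\section{Non-monotone maximization with the optimal number of rounds}\label{sec:fast}

In this section we prove Theorem~\ref{thm:fast}. We use the following inequality of Aggarwal and Lu.

\begin{lemma}[{\cite[Lemma 4.1]{AL26}, with diagonal level $0$}]\label{lem:AL}
Let $\hat g:[0,1]^J\to\R_+$ be continuously differentiable and DR-submodular, and let $u\in[0,1]^J$. There is a vector $G$ such that
\[ \tfrac94\,\hat g\big(u/(\one+u)\big)\ge\hat g(o)+\hat g(0)-\ip G{o-u}\qquad\text{for all }o\in[0,1]^J. \]
Each $G_i$ is a convex combination of the averages of $\nabla_i\hat g$ over two segments parallel to the $i$-th axis. The segments and the coefficients are explicit functions of $u$.
\end{lemma}

Each such average is a difference quotient, or a partial derivative if the segment is a point. So $G$ can be computed in one round with $O(n)$ evaluations.

\medskip
{\bf High level overview of the approach.} We apply Lemma~\ref{lem:AL} only to coordinates in the set $I$ of a record of Algorithm~\ref{alg:probe}. By (\ref{eq:record}), the term $\hat g(0)$ pays for the other coordinates. Since $w(I)=O_\eps(1)$, the linear terms can be canceled by a constant number of proximal steps in the norm $\|y\|_w^2=\sum_iw_iy_i^2$. Algorithm~\ref{alg:fast} is stated with random choices, which we remove at the end.

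\begin{algorithm}[t]
\caption{Algorithm with ratio $4/9-O(\eps)$ for a regular pair $(g,w)$.}\label{alg:fast}
\begin{algorithmic}[1]
\State $L\gets2W/\eps^3$,\quad $\eta\gets\eps^2/(2L^2W)$,\quad $a\gets0$
\For{$k\gets1$ to $\lceil W/(\eta\eps)\rceil$}
\State Let $\phi(y)=-\|y-a\|_w^2/(2\eta)$
\State Let $(x,s,q,\lambda,I,A,r)$ be a uniformly random record of $\textsc{Probe}(g,\phi)$
\State $z\gets s+\eps q$, and let $\hat g(y)=g(z+(1-3\eps)y)$
\State $J\gets\{i\in I:\nabla_i\hat g(\one_I)\ge-Lw_i\}$,\quad $u\gets(x-s)_J$
\State Compute $G$ from Lemma~\ref{lem:AL} for $\hat g$ restricted to $[0,1]^J$ and $u$; set $G_i=0$ outside $J$
\State Add the candidate $\big(z+(1-3\eps)u/(\one+u)\big)/(1+\eps)$
\State $a\gets x+\eta(G-r)/w$
\EndFor
\State \Return the best candidate
\end{algorithmic}
\end{algorithm}

\medskip
{\bf Analysis of the approximation guarantee.} Consider one iteration. Since $z\le3\eps\one$, the function $\hat g$ is defined on the cube, and $\nabla\hat g\le\lambda\le w$. We have $w(I)\le\ip ws/\eps\le W/\eps$, and so $\hat g(\one_I)\le1+2W+W/\eps\le2W/\eps$. By $(R_3)$,
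\[ w(I\setminus J)\le\|\nabla\hat g(\one_I)^-\|_1/L\le\eps. \]
By the definition of $J$, we have $-Lw\le G\le\lambda$. The vector $G-r$ is supported on $I$, so
\begin{equation}\label{eq:step}
\|(G-r)/w\|_w^2\le4L^2W/\eps.
\end{equation}
Also $\|y\|_w^2\le W$ on $\mP$. Hence $\|a\|_w=O_\eps(1)$ throughout, and $\phi$ always satisfies (\ref{eq:phi}).

\begin{lemma}
The candidates of Algorithm~\ref{alg:fast} are feasible, and the best one has expected value at least $\frac49\max_\mP g-O(\eps)$.
\end{lemma}
\begin{proof}
A candidate lies below $(x+\eps q)/(1+\eps)\in\mP$. By concavity its value is at least $\hat g(u/(\one+u))/(1+\eps)$.

Let $o$ maximize $g$ over $\mP$. Lemma~\ref{lem:basic}(a) gives $\hat g(o)\ge g(o)-6\eps$. Therefore
\[ \hat g(o_J)\ge\hat g(o)-\ip\lambda{o_{\bar J}}\ge g(o)-7\eps-\ip\lambda{o_{A\setminus I}}-\ip w{o_{\bar A}}. \]
Since $s+q/2$ lies in the cube, concavity gives $\hat g(0)\ge(1-2\eps)g(s)\ge g(s)-2\eps$. Moreover, $\ip G{o-u}\le\ip G{o-x}+\ip\lambda{s_I}$. We substitute these three bounds into Lemma~\ref{lem:AL} and apply (\ref{eq:record}) with $y=o$. This gives
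\begin{equation}\label{eq:fast}
\tfrac94\,\hat g\big(u/(\one+u)\big)\ge g(o)-11\eps-\ip w{o_{\bar A}}-\ip{G-r-\nabla\phi(x)}{o-x}.
\end{equation}
By Lemma~\ref{lem:probe}, $\E\ip w{o_{\bar A}}\le\eps^4W\le\eps$.

Let $a'$ be the value of $a$ after the iteration. Then $G-r-\nabla\phi(x)=w\circ(a'-a)/\eta$. Expanding the squares and using (\ref{eq:step}),
\begin{align*}
\ip{G-r-\nabla\phi(x)}{o-x}&=\frac{\|o-a\|_w^2-\|o-a'\|_w^2+\|a'-x\|_w^2-\|a-x\|_w^2}{2\eta}\\
&\le\frac{\|o-a\|_w^2-\|o-a'\|_w^2}{2\eta}+\eps.
\end{align*}
The right side telescopes, and its average over the iterations is at most $2\eps$ because $\|o\|_w^2\le W$. So the expected average of the left side of (\ref{eq:fast}) is at least $g(o)-14\eps$.
\end{proof}

{\bf Analysis of the number of rounds.} There are $O_\eps(1)$ iterations, each with one call to Algorithm~\ref{alg:probe} and $O(1)$ further rounds. To make the algorithm deterministic, we follow all records in parallel in every iteration. This creates $\log^{O_\eps(1)}n$ branches and adds no rounds. Together with Lemma~\ref{lem:regular}, this proves Theorem~\ref{thm:fast}.

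\appendix

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

We write $y=(a,b)$, $c_j=p_ja_j+(1-p_j)b_j$ and $\delta=a-b$. In the coordinates $(c,\delta)$, the operator $\Delta_j$ is $\partial/\partial\delta_j$. The \emph{diagonal} is the set where $\delta=0$. Let $p_*=\min_j\min\{p_j,1-p_j\}$. A profile is \emph{balanced} if $\Delta_jU=0$ for all $j$ and $D\le\partial_\sigma U$, everywhere on the diagonal. The $C^k$ norm of a function is the largest absolute value of the function and of its partial derivatives of order at most $k$.

Let $\Theta(y,\sigma)=2-\exp(-\sigma-\sum_jc_j)$. The pair $(\Theta(y,\sigma),\Theta(y,\sigma+1))$ is a balanced profile, and it is \emph{strict} in the following sense:
\begin{itemize}
\item $U$, $V$, $D$, $\partial_\sigma U$ and $\partial_\sigma V$ are positive;
\item all entries of $\nabla^2U$, $\nabla^2V$ and $\nabla D$ are negative;
\item $D<\partial_\sigma U$ on the diagonal.
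\end{itemize}
On a compact domain these inequalities hold with a uniform margin. To \emph{pad by $\kappa$} means to add $\kappa$ times this pair. Padding raises $\sym$ by at most $2\kappa$ and does not lower $\opt$.

We first treat profiles that are exactly balanced.

\begin{lemma}\label{lem:exact}
Let $(U,V)$ be a balanced $C^3$ profile that is defined for all $\sigma\ge0$ and is independent of $\sigma$ for large $\sigma$. Then $\sym\ge\alpha^*\opt$.
\end{lemma}
\begin{proof}
Let $B$ bound the $C^1$ norms of $U$ and $V$. Fix a large $K'$ and a small $\kappa>0$. Restrict the profile to $\sigma\le K'+2$ and pad it by $\kappa$, so that it is strict. The symbols $\sym$ and $\opt$ keep their original values. We modify the profile in three steps so that it hides the optimal elements.

\emph{Step 1: making $U$ independent of $\delta$ near the diagonal.} We use a slowly varying cutoff, following~\cite{Von13}. Let $\bar U(y,\sigma)=U(c,c,\sigma)$ and $E=U-\bar U$. The Hessian of $\bar U$ has negative entries. By balance, $E$ and $\nabla E$ vanish on the diagonal, so $E=O(\|\delta\|_2^2)$ and $\nabla E=O(\|\delta\|_2)$.

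Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For small $\beta>0$, let $\chi=\chi_0(\beta\ln(\|\delta\|_2/\beta))$. This function equals $1$ near the diagonal and vanishes for $\|\delta\|_2\ge\beta$. It satisfies $\nabla\chi=O(\beta/\|\delta\|_2)$ and $\nabla^2\chi=O(\beta/\|\delta\|_2^2)$. Hence $\chi E$ has $C^1$ norm $O(\beta)$, and
\[ \nabla^2(U-\chi E)=(1-\chi)\nabla^2U+\chi\nabla^2\bar U+O(\beta). \]
Replace $U$ by $U-\chi E$, and keep $V$. For small $\beta$ the result is still a strict profile. It is unchanged on the diagonal, and now $U=\bar U$ near the diagonal.

\emph{Step 2: interpolating between $U$ and $V$.} Let $\sigma\le K'+1$. By strictness, there is $\tau\in(0,1)$ such that $U=\bar U$ and $\partial_\sigma U(y,\sigma+t)\ge D(y,\sigma)+\tau$ whenever $\|\delta\|_\infty\le\tau$ and $0\le t\le\tau$.

Let $\mathrm{mx}(r,s)=\E\max\{r+\theta,s\}$, where $\theta$ has a smooth symmetric density supported in $[-\tau,\tau]$. This function is smooth and non-decreasing in both arguments. It is at least $\max\{r,s\}$, and it equals $r$ when $r\ge s+\tau$. For $0<\xi\le\tau$ and $h\in[0,1]$, define
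\[ H(y,\sigma,h)=U(y,\sigma)+\int_0^h\mu(y,\sigma,t)\,dt,\qquad
\mu=\begin{cases}\mathrm{mx}\big(\partial_\sigma U(y,\sigma+t),D(y,\sigma)\big)&\text{if }t\le\xi,\\D(y,\sigma)&\text{if }t>\xi.\end{cases} \]
The function $\mu$ is non-negative, and it is non-increasing in all its variables. This gives every diminishing returns inequality for $H$ that involves $h$.

For fixed $h$, the function $H$ differs from $(1-h)U+hV$ by $O(\xi)$ in the $C^2$ norm, uniformly in $h$. So for small $\xi$, strictness implies that it is DR-submodular in $(y,\sigma)$ and non-decreasing in $\sigma$. Thus $H$ is non-negative, DR-submodular, and non-decreasing in $\sigma$ and $h$. It also satisfies $H(y,\sigma,1)\ge V(y,\sigma)$ and
\[ H(y,\sigma,h)=U(c,c,\sigma+h)\qquad\text{if }\|\delta\|_\infty\le\xi\text{ and }h\le\xi. \]

\emph{Step 3: extending to all $\sigma\ge0$.} If $\kappa$, $\beta$ and $\xi$ are small, then $H$ and its partial derivatives in $y$ have absolute value at most $B+1$. Let
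\[ \Gamma(y)=\frac{B+1}{p_*}\Big(1+\sum_j(1-c_j)\Big),\qquad\omega=\min\Big\{1,\frac{\sigma+h}{K'}\Big\},\qquad\Phi=(1-\omega)H+\omega\Gamma. \]
The functions $A_1=1-\omega$ and $A_2=\Gamma-H$ are non-negative and non-increasing, and their negatives are DR-submodular. For $d\ge0$, the decrement of their product from $z$ to $z+d$ is
\[ (A_1(z)-A_1(z+d))\,A_2(z)+A_1(z+d)\,(A_2(z)-A_2(z+d)). \]
Every factor here is non-negative and non-increasing in $z$. So $\Phi=\Gamma-A_1A_2$ is DR-submodular. It equals $\Gamma$ for $K'\le\sigma\le K'+1$, and we extend it by $\Gamma$ to all larger $\sigma$. The result is bounded, non-negative and DR-submodular, and
\begin{equation}\label{eq:hide}
\Phi(y,\sigma,h)=\Phi(c,c,\sigma+h,0)\qquad\text{if }\|\delta\|_\infty\le\xi\text{ and either }h\le\xi\text{ or }\sigma+h\ge K'.
\end{equation}

\emph{The hard instance.} Let $k$ be a large integer such that every $p_jk$ is an integer. Consider the partition matroid with parts $X_0,\dots,X_m$. For $j\ge1$, part $X_j$ has size $k$ and capacity $p_jk$. Part $X_0$ has size $\lceil2K'/\xi\rceil k$ and capacity $k$. Let $O$ be a uniformly random base, and let $F_O(S)=\Phi(a,b,\sigma,h)$, where
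\[ a_j=\frac{|S\cap X_j\cap O|}{p_jk},\quad b_j=\frac{|(S\cap X_j)\setminus O|}{(1-p_j)k},\quad\sigma=\frac{|(S\cap X_0)\setminus O|}k,\quad h=\frac{|S\cap X_0\cap O|}k. \]
This set function is non-negative and submodular, and $F_O(O)\ge(1-1/K')\opt$.

We have $c_j=|S\cap X_j|/k$ and $\sigma+h=|S\cap X_0|/k$. So the submodular function $\bar F(S)=\Phi(c,c,\sigma+h,0)$ does not depend on $O$. On independent sets it is at most $\sym+2\kappa+\max\Gamma/K'$. For a fixed $S$ we have $\E\delta=0$, and $\E h\le\xi/2$ if $\sigma+h<K'$. By (\ref{eq:hide}) and Hoeffding's inequality for sampling without replacement, $F_O(S)=\bar F(S)$ with probability $1-\exp(-\Omega(k))$.

Take an algorithm with polynomially many queries and ratio $\alpha$. Fix its random bits and run it on $\bar F$. A union bound over its queries and its output shows that, with probability $1-o(1)$ over $O$, it returns the same set with the same value on $F_O$. Since $\Phi$ is bounded, letting $k\to\infty$ gives
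\[ \alpha(1-1/K')\opt\le\sym+2\kappa+\max\Gamma/K'. \]
The function $\Gamma$ does not depend on $K'$ or $\kappa$. Let $\kappa\to0$, $K'\to\infty$ and $\alpha\to\alpha^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Let $K=2K_0+1$. We will choose the integer $K_0$ first and $\zeta$ afterwards.

Tensor-product Bernstein polynomials converge in the $C^1$ norm. They depend linearly on the function, preserve its upper and lower bounds, and inherit the signs of its first and second differences. So it suffices to prove the inequality for polynomial profiles with $D\le W'$ and imbalance at most $2\zeta$. We transform such a profile into one covered by Lemma~\ref{lem:exact}. Subscripts on $D$, $\sym$ and $\opt$ refer to the successive profiles.

\emph{Step 1: smoothing along the diagonal.} Let $\rho=\eps p_*/2$. Let $u_0$ and the coordinates of $u\in[0,1]^m$ be independent, with a fixed smooth density $\varphi$ supported in $(0,1)$. For $\sigma\le K_0$, put
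\[ \mathcal T(a,b,\sigma)=\big((1-\rho)a+\rho u,\ (1-\rho)b+\rho u,\ \sigma+\rho u_0(1+\sigma)\big). \]
Then $U_1=\E\,U(\mathcal T)$ and $V_1=\E\,V(\mathcal T)$ form a profile of length $K_0$. Monotonicity in $\sigma$ and Lemma~\ref{lem:basic}(a) give $\opt_1\ge(1-\eps)\opt$. If $c\le p$ and $\sigma\le1$, then $\mathcal T(c,c,\sigma)$ is a diagonal point below $(1+\eps)(p,p,1)$. So concavity along rays gives $\sym_1\le(1+\eps)\sym$.

By the chain rule,
\[ (\partial_{a_j}+\partial_{b_j})D_1=\frac{1-\rho}\rho\,\E\big[\partial_{u_j}D(\mathcal T)\big],\qquad\partial_\sigma D_1=\E\Big[\frac{1+\rho u_0}{\rho(1+\sigma)}\,\partial_{u_0}D(\mathcal T)\Big]. \]
The function $D(\mathcal T)$ is monotone in each $u_j$ and takes values in $[0,W']$. Hence $\E|\partial_{u_j}D(\mathcal T)|\le W'\max\varphi$ for $0\le j\le m$. Also, $\partial_{a_j}D_1$ and $\partial_{b_j}D_1$ have the same sign. So there is a constant $\Lambda=\Lambda(p,\eps,W')$, \emph{independent of $K_0$}, such that
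\begin{equation}\label{eq:Lambda}
D_1\le\frac\Lambda2,\qquad|\partial_{a_j}D_1|,\ |\partial_{b_j}D_1|\le\frac{\Lambda p_*}2,\qquad|\partial_\sigma D_1|\le\frac\Lambda{2(1+\sigma)}.
\end{equation}
Choose $K_0$ so that $4\Lambda(1+m+\ln(1+K_0))/K_0\le\eps/2$.

\emph{Step 2: making the balance exact.} In this step, hidden constants depend only on $p$, $\eps$ and $K_0$. The point $\mathcal T(c,c,\sigma)=(c',c',\sigma')$ has density
\[ \frac1{\rho(1+\sigma)}\varphi\Big(\frac{\sigma'-\sigma}{\rho(1+\sigma)}\Big)\prod_j\frac1\rho\varphi\Big(\frac{c'_j-(1-\rho)c_j}\rho\Big), \]
which has $C^2$ norm $O(1)$ as a function of $(c,\sigma)$. The function $e_j(c,\sigma)=\Delta_jU_1(c,c,\sigma)$ is $1-\rho$ times the integral of $\Delta_jU$ against this density. So its $C^2$ norm is $O(\zeta)$. Similarly, because $\partial_\sigma U\ge0$, on the diagonal we have
\[ D_1-\partial_\sigma U_1\le\E\,(D-\partial_\sigma U)(\mathcal T)\le O(\zeta). \]
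Subtract $\sum_je_j(c,\sigma)\delta_j$ from $U_1$. This makes each $\Delta_jU_1$ vanish on the diagonal and leaves the diagonal values unchanged. The inequalities defining a balanced profile, with DR-submodularity expressed through the Hessian, are now violated by at most $O(\zeta)$. Padding by a suitable $\kappa=O(\zeta)$ therefore gives a balanced profile $(U_2,V_2)$. The function $D_2-D_1$ has $C^1$ norm $O(\zeta)$. Choose $\zeta\le\eps$ so small that $2\kappa\le\eps/2$ and that $D_2$ satisfies (\ref{eq:Lambda}) with its right sides doubled.

\emph{Step 3: making the profile eventually constant.} Let
\[ \gamma(\sigma)=\big((1-\sigma/K_0)^+\big)^4,\qquad\Psi(y,\sigma)=\Lambda\Big(1+\sum_j(1-c_j)+\ln\frac{1+K_0}{1+\sigma}\Big). \]
By the bounds on $D_2$, both $\Psi$ and $\Psi-D_2$ are non-negative and non-increasing for $\sigma\le K_0$. For all $\sigma\ge0$, define
\[ U_3=\gamma U_2+\int_0^\sigma|\gamma'(t)|\,(U_2+\Psi)(y,t)\,dt,\qquad V_3=\gamma V_2+\int_0^\sigma|\gamma'(t)|\,(U_2+\Psi)(y,t)\,dt, \]
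where products with $\gamma$ or $\gamma'$ are zero beyond $K_0$. These functions are $C^3$, non-negative, and independent of $\sigma$ for $\sigma\ge K_0$. For fixed $\sigma$ they are DR-submodular in $y$, since $\Psi$ is affine in $y$. Moreover, the functions
\[ D_3=\gamma D_2,\qquad\partial_\sigma U_3=\gamma\,\partial_\sigma U_2+|\gamma'|\Psi,\qquad\partial_\sigma V_3=\gamma\,\partial_\sigma V_2+|\gamma'|(\Psi-D_2) \]
are non-negative and non-increasing in every variable. So $(U_3,V_3)$ is a profile. It is balanced, because $\Delta_j\Psi=0$ and $D_3\le\gamma\,\partial_\sigma U_2\le\partial_\sigma U_3$ on the diagonal.

Finally, $\opt_3=\opt_2$. By the choice of $K_0$, $\sym_3\le\sym_2+(1-\gamma(1))\max\Psi\le\sym_2+\eps/2$. Lemma~\ref{lem:exact} now gives
\[ (1+\eps)\sym+\eps\ge\sym_3\ge\alpha^*\opt_3\ge\alpha^*(1-\eps)\opt, \]
and hence $\sym\ge(\alpha^*-2\eps)\opt-\eps$.
\end{proof}

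\section{Proof of Corollary~\ref{cor:set}}

Let $F$ be the set function. Delete the loops of the matroid, let $\mP$ be its polytope, and let $f$ be the multilinear extension of $F$. Randomized pipage or swap rounding turns $x\in\mP$ into an independent set of expected value at least $f(x)$, without querying $F$~\cite{CCPV11,CVZ10,Von13}. So it suffices to run our algorithms with sampled values and gradients. If $n$ is below a constant depending on $\eps$, we instead query all sets in one round.

We take $M_0$ to be the largest value of a set of size at most one. Then $M_0\le\OPT$ and $0\le F\le nM_0$, so $F\le n$ under the correct scaling. By Hoeffding's inequality, polynomially many samples estimate any value or partial derivative of $f$ to within $n^{-2}$, with total failure probability at most $1/n$. The samples for one round are drawn together, so no rounds are added. Assume that all estimates are accurate. Each estimated vector then has $\ell_1$ error $O(1/n)$, and we can shift it down to obtain an underestimate with the same order of error. Estimates are used in the following places.

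\begin{itemize}
\item In Algorithm~\ref{alg:probe}, we let $\lambda$ be the positive part of an underestimate of the gradient. A move still gains at least $\kappa\eps/4$. The inequality $r\le\lambda_I$ holds for the true $\lambda$, and (\ref{eq:record}) holds for it with an additional $O(1/n)$ on the right.

\item In Lemma~\ref{lem:regular}, the term $\frac1n\one$ in $w$ covers the error in $\nabla f(z)$. The value $W=8/\eps^2$ leaves room for the additional error in $\|w\|_\mP$.

\item In Section~\ref{sec:main}, we use an underestimate of $v$. Parts (a) and (c) of Lemma~\ref{lem:v} are preserved when $v$ decreases, and the proof of (b) has constant slack. The gradient tests are estimated and clipped to $[-Lw,Lw]$. Lemma~\ref{lem:mix} uses only this bound, so it holds for the estimated tests, with the distribution taken over visits. For the true gradient tests it then holds with $\zeta_0+O(1/n)$. The imbalance in Lemma~\ref{lem:isprofile} remains at most $\zeta$.

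\item In Section~\ref{sec:fast}, we define $J$ from an underestimate of the gradient. This preserves $G\ge-Lw$, and the bound $w(I\setminus J)\le\eps$ was proved with constant slack. We clip the estimate of $G$ to $[-Lw,Lw]$. Then (\ref{eq:step}) and the telescoping sum hold for the estimate, and (\ref{eq:fast}) holds for it up to $O(1/n)$.

\item Choosing the best candidate by its estimated value loses $O(n^{-2})$.
\end{itemize}

The output is always feasible, and the total additional loss in its expected value is $O(\eps)\OPT$. This proves the corollary. \qed

\end{document}
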